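# Multi-Calibeating with Limited Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Huang, Jordan, and Luo showed that calibeating $N$ forecasters costs no more than calibeating one of them plus solving an $N$-expert problem. Their algorithm reads all $N$ forecasts in every round. We determine how far this requirement can be relaxed. Suppose that each forecaster uses at most $m$ values and that the learner may consult $k\ge3$ forecasters per round. For the Brier loss, binary outcomes, and horizons $T\ge Nm/k$, we prove that the minimax multi-calibeating rate is, up to polylogarithmic factors,
$$\frac{Nm}{k^2}+m\sqrt{\frac Nk}+\frac{Nm^{3/4}}{k}.$$
Under the same budget, calibeating and the expert problem together cost only $\tilde O(m+N/k)$. The additive decomposition therefore fails by a polynomial factor, and the full-information rate requires reading $\tilde\Omega(N)$ forecasts per round. The matching algorithm tests whether a forecaster is useful from fewer observations than are needed to calibeat it.

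## 1 Introduction

A miscalibrated forecaster can still be informative, since its forecasts may become accurate once they are relabeled. Calibeating, introduced by Foster and Hart [FH23], asks an online learner to predict as well as the best relabeling in hindsight. Multi-calibeating asks for this guarantee against $N$ forecasters at once.

Chen, Huang, Jordan, and Luo [CHJL26] reduced multi-calibeating to two standard tasks. They calibeat each forecaster separately and pass the results to an expert algorithm. The two costs add. For the Brier loss, this gives the optimal rate $O(\log N+m\log T)$, where $m$ bounds the number of values used by each forecaster.

That rate cannot be improved, but the reduction consults every forecaster in every round. This is expensive when the forecasters are large models or paid services. For ordinary experts it is also unnecessary: $k\ge3$ consultations per round give regret $\tilde O(N/k)$ [SB23]. If the costs still added, about $N/m$ consultations would preserve the rate $\tilde O(m)$, and three would suffice when $m\ge N$. We show that essentially no such saving is possible, and we find the optimal rate for every budget $k\ge 3$.

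### 1.1 Our Results

Throughout, let
$$\rho(k):=\frac{Nm}{k^2}+m\sqrt{\frac Nk}+\frac{Nm^{3/4}}{k}.$$
Tildes hide factors polylogarithmic in $NT$.

**Subsampling multiplies the costs (Section 3).** Running the reduction of [CHJL26] on random subsamples gives the rate $\tilde O(m\cdot N/k)$ (Theorem 3.1). This is the baseline for our main results.

**Multi-calibeating $\ne$ calibeating $+$ expert problem (Section 4).** Every algorithm has rate $\Omega(\rho(k)/\log^2m)$ once $T\ge Nm/k$ (Theorem 4.1). In the hard instances, one forecaster has many rare values, each of which determines the outcome. A few observations of this forecaster look like a few observations of any other. The three terms come from three ways of disguising it.

**Multi-calibeating by auditing (Section 5).** We give an algorithm with rate $\tilde O(\rho(k))$ against every oblivious adversary (Theorem 5.1). It improves on the baseline by a factor of $\min\{k,\sqrt{N/k},m^{1/4}\}$, up to logarithms. Thus neither the sum nor the product of the two costs is the right answer in general. Table 1 shows all three regimes.

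| Budget | Sum of the two costs | Baseline (Thm. 3.1) | **Minimax rate (Thms. 4.1, 5.1)** |
|---|---|---|---|
| $3\le k\le N^{1/4}$ | $N$ | $N^2/k$ | $N^2/k^2$ |
| $N^{1/4}\le k\le N^{1/2}$ | $N$ | $N^2/k$ | $N^{7/4}/k$ |
| $N^{1/2}\le k\le N$ | $N$ | $N^2/k$ | $N^{3/2}/\sqrt k$ |

*Table 1: Rates for $m=N$ and $T\ge N^2$, up to polylogarithmic factors. The endpoint $k=N$ is the setting of [CHJL26].*

### 1.2 Related Work

**Calibeating.** Multi-calibeating was studied in [FH23, LNPR22, CHJL26]. Other recent work treats families of proper losses [FGM26, FH26] and simultaneous calibration [HTY26]. In these works, the learner sees all external forecasts. We know of no earlier bound for multi-calibeating with a consultation budget.

**Limited advice.** For bounded losses, observing $k$ of $N$ experts gives regret $\tilde\Theta(\sqrt{TN/k})$ [SBCA14]. Saad and Blanchard [SB23] obtain $\tilde\Theta(N/k)$ for exp-concave losses, and Section 3 uses their aggregation method. These bounds compare the learner with the experts' predictions as issued. They do not account for learning a relabeling.

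**Distribution testing.** The exponent $3/4$ appears in Hellinger closeness testing [DK16], where frequent symbols can mask rare ones. Our lower bound uses that idea, Chebyshev moment matching [WY19], and the second-moment argument of [Pan08]. Our test is a normalized collision statistic in the spirit of [CDVV14]. The other two terms of $\rho$ reflect features of the online problem: the learner may combine several mediocre forecasters, and the data need not be independent. That a model can be cheaper to evaluate than to learn is also exploited in [KV18, FKL19].

**Boosting and reweighting.** Our algorithm chains weak learners as in online gradient boosting [BHKL15]. It selects forecasters with Clarkson's sample-and-double technique [Cla95].

## 2 Model

An oblivious adversary fixes outcomes $y_t\in\{0,1\}$ and forecasts $q_t^{(n)}\in[0,1]$ for $t\in[T]$ and $n\in[N]$, where $T\ge2$. Each sequence $q^{(n)}_{1:T}$ takes at most $m$ distinct values, so $m$ is the quantity $|Q|$ of [CHJL26].

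In round $t$, the learner consults at most $k\le N$ forecasters and sees their current forecasts. It then predicts $p_t\in[0,1]$ and observes $y_t$. The loss is $\ell(p,y)=(p-y)^2$, which is half the Brier loss of [CHJL26]. The learner knows $N,m,k,T$. Our lower bound allows it to choose the consultations within a round adaptively. Our algorithms choose them at the start of the round.

**Definition 2.1.** The *refinement score* of forecaster $n$ is
$$R_T^{(n)}:=\min_{f:[0,1]\to[0,1]}\sum_{t=1}^T\ell\big(f(q_t^{(n)}),y_t\big).$$
The *minimax multi-calibeating rate* is
$$V:=\inf_{\text{learner}}\ \sup_{q,y}\ \mathbb E\Big[\sum_{t=1}^T\ell(p_t,y_t)-\min_{n\in[N]}R_T^{(n)}\Big].$$

In the upper bounds, $n^*$ is a forecaster with the smallest refinement score and $f$ is its optimal relabeling. The *excess* of a prediction sequence $g$ on a set of rounds $W$ is
$$\mathrm{Ex}_W(g):=\sum_{t\in W}\Big[\ell(g_t,y_t)-\ell\big(f(q_t^{(n^*)}),y_t\big)\Big].$$

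## 3 Multi-Calibeating $\le$ Calibeating $\times$ Expert Problem

We first adapt the reduction of [CHJL26]. For a single forecaster, predicting the average past outcome associated with its current value has loss at most its refinement score plus $O(m\log T)$, on every sequence [FH23]. We call this rule a *calibeater*.

**Theorem 3.1.** *For $3\le k\le N$, we have $V=O\big(\frac Nk(\log N+m\log T)\big)$.*

*Proof.* In each round, draw a uniform set $S_t$ of $k-2$ forecasters, and put $\pi=(k-2)/N$. Forecaster $n$ has a calibeater that is updated only when $n\in S_t$. Let $p_t^{(n)}$ be the prediction it would make in round $t$, and let $\ell_{t,n}$ be its loss. Both are independent of $S_t$. The calibeating guarantee on the sampled rounds therefore gives
$$\pi\,\mathbb E\,\mathrm{Ex}_{[T]}(p^{(n^*)})\le O(m\log T).$$

Following [SB23], draw $I,J$ independently from the current Hedge distribution $w_t$ and predict $(p_t^{(I)}+p_t^{(J)})/2$. If $\sigma_t^2$ is the variance of $p^{(n)}_t$ under $n\sim w_t$, the expected loss is $\langle w_t,\ell_t\rangle-\sigma_t^2/2$.

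Update Hedge with step size $\eta=\pi/16$ on the estimates
$$\hat\ell_{t,n}=\mathbf 1\{n\in S_t\}(\ell_{t,n}-\ell_{t,I})/\pi.$$
They are unbiased up to a shift common to all $n$, and $|\eta\hat\ell_{t,n}|\le1$. Since $\ell$ is $2$-Lipschitz, the conditional expectation of $\langle w_t,\hat\ell_t^2\rangle$ is at most $8\sigma_t^2/\pi$. The second-order Hedge bound gives
$$\mathbb E\sum_t\big(\langle w_t,\ell_t\rangle-\ell_{t,n^*}\big)\le\frac{\ln N}{\eta}+\eta\,\mathbb E\sum_t\langle w_t,\hat\ell_t^2\rangle\le\frac{16\ln N}{\pi}+\frac12\mathbb E\sum_t\sigma_t^2.$$
The variance terms cancel, and adding the two bounds proves the theorem. ∎

The aggregation step alone solves the expert problem with regret $O((N/k)\log N)$. Calibeating one forecaster needs only one consultation per round. So the two component problems have total cost $\tilde O(m+N/k)$.

## 4 Multi-Calibeating $\ne$ Calibeating $+$ Expert Problem

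**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for all $m\ge4$, $1\le k\le N$, and $T\ge Nm/k$,*
$$V\ge\frac{c\,\rho(k)}{\log^2m}.$$

The middle term of $\rho$ shows that the number of consultations used in [CHJL26] is nearly optimal.

**Corollary 4.2.** *For $m\ge4$ and $T\ge Nm$, an algorithm with expected multi-calibeating rate $O(\log N+m\log T)$ needs $k=\Omega(N/\log^6(NT))$.*

### 4.1 Construction

An instance on fewer than $T$ rounds can be padded with rounds in which $y_t=0$ and all forecasters report one new value. Padding leaves the refinement scores unchanged and cannot decrease the learner's loss. Taking $m-1$ rounds with distinct forecasts and fair outcomes then gives
$$V\ge(m-1)/4.\tag{1}$$

Set
$$\varepsilon=\frac1{200},\qquad M=\Big\lfloor\frac{m-2}2\Big\rfloor,\qquad h=\Big\lfloor\frac{\varepsilon N}k\Big\rfloor,\qquad T_0=Mh,\qquad D=\Big\lceil\log_2\frac{3M}\varepsilon\Big\rceil.$$
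If $h<1/\varepsilon$, then $N/k=O(1)$ and (1) proves the theorem. Assume from now on that $h\ge1/\varepsilon$. We construct the first $T_0\le T$ rounds and pad the rest.

**Forecasters.** The signs $Y_t=2y_t-1$ are independent and fair. Given an exchangeable law $P$ on $\{-1,0,1\}^h$, a *$P$-forecaster* is generated as follows, with randomness independent of $Y$.

1. Assign labels $j_t\in[M]$ to the rounds uniformly at random, subject to each label occurring $h$ times. The rounds with a common label form a *group*.
2. Independently for each group, draw a vector from $P$ and write its entries $x_t$ into the rounds of that group, in order.
3. Report "blank" if $x_t=0$, and report $(j_t,x_tY_t)$ otherwise.

Encode the reports as distinct numbers in $[0,1]$. With padding, there are at most $2M+2\le m$ values. The sequence $(j_t,x_t)_{t\le T_0}$ is exchangeable.

An instance has a $P$-forecaster planted at a uniformly random index $n^\circ$. The other forecasters are independent $P'$-forecasters, which we call *decoys*.

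**Group laws.** For $|b|\le u\le1$, let $\mu_{u,b}$ put mass $(u\pm b)/2$ on $\pm1$ and mass $1-u$ on $0$. Fix $0<v<D^{-2}$. For $u\ge v$, define the biased and unbiased laws
$$B_u=\tfrac12\mu_{u,v}^{\otimes h}+\tfrac12\mu_{u,-v}^{\otimes h},\qquad U_u=\mu_{u,0}^{\otimes h}.$$
In a group drawn from $B_v$, all nonzero entries are equal, so each nonblank value determines the outcome. Such a group is worth about $v$ per round. A group drawn from $B_u$ with $u\ge D^{-2}$ is worth only $O(D^2v^2)$ per round to the learner. The next lemma lets us hide the first kind among the second.

**Lemma 4.3.** *There are finitely supported distributions $\alpha$ on $\{v\}\cup[D^{-2},1]$ and $\beta$ on $[D^{-2},1]$ whose first $D$ moments agree and for which $\alpha(\{v\})\ge1/5$.*

Write $B_\alpha,B_\beta,U_\beta$ for the corresponding mixtures over $u$. On any $D$ or fewer coordinates, the probabilities under $B_u$ are polynomials in $u$ of degree at most $D$. Hence
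$$B_\alpha\text{ and }B_\beta\text{ agree on every set of at most }D\text{ coordinates.}\tag{2}$$

We need one more law. Let $\zeta$ be the total mass of $(B_\beta-2U_\beta)_+$, and put
$$A=\frac{(2U_\beta-B_\beta)_+}{1+\zeta}.$$
This is an exchangeable probability law, and $A\le2U_\beta$. When $\zeta$ is small, mixing with $A$ cancels the correlations in $B_\beta$.

The three instances are as follows. We use Instance II only when $\sqrt h\ge D^2/\varepsilon$.

| Instance | $v$ | Planted law $P$ | Decoy law $P'$ | Disguise |
|---|---|---|---|---|
| I | $\varepsilon/(D^2k)$ | $B_\alpha$ | $B_\beta$ | decoys copy the correlations |
| II | $1/(D^2\sqrt h)$ | $(B_\alpha+A)/2$ | $U_\beta$ | the correlations cancel |
| III | $\varepsilon/(D^2M^{1/4})$ | $B_\alpha$ | $U_\beta$ | noise masks the correlations |

**Lemma 4.4.** *In each instance, the laws of $(j_t,x_t)_{t\le M}$ for a $P$-forecaster and a $P'$-forecaster have total variation distance at most $2\varepsilon$.*

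Lemmas 4.3 and 4.4 are proved in Appendix A.

### 4.2 Analysis: Proof of Theorem 4.1

Fix a learner and one of the instances. Let $H_n$ be the number of rounds $t\le T_0$ in which forecaster $n$ is consulted.

**The planted forecaster is rarely consulted.** Fix $n$. Condition on the outcomes, the other forecasters, and the learner's random bits.

Supply a string $\xi_1,\dots,\xi_M$ of pairs $(j,x)$ as the entries behind the first $M$ consultations of $n$. The string determines the rounds $t_1<t_2<\cdots$ of these consultations and whether another one occurs. Let $\mathcal S$ be the set of strings for which another one occurs. By exchangeability,
$$\Pr(H_n>M)=\sum_{\xi\in\mathcal S}\Pr\big((j_{t_i(\xi)},x_{t_i(\xi)})=\xi_i\ \text{for all }i\le M\big)=\Pr\big((j_t,x_t)_{t\le M}\in\mathcal S\big).$$
By Lemma 4.4, this probability changes by at most $2\varepsilon$ when $n$ is changed from a decoy to the planted forecaster.

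When all forecasters are decoys, the bound $\sum_nH_n\le kT_0$ shows that the average of $\Pr(H_n>M)$ over $n$ is at most $kT_0/(NM)\le\varepsilon$. In the planted instance, therefore,
$$\mathbb EH_{n^\circ}\le M+3\varepsilon T_0\le4\varepsilon T_0.\tag{3}$$

**The learner gains little.** With $a_t=2p_t-1$, we have $4\ell(p_t,y_t)=1-(2a_tY_t-a_t^2)$. Let $\mathcal F_t$ contain:

- the index $n^\circ$, the learner's random bits, and all labels;
- the mixture component of every group, which is either $A$ or some $\mu_{u,b}^{\otimes h}$;
- all entries and outcomes before round $t$.

Given $\mathcal F_t$, the variables $Y_t,x_t^{(1)},\dots,x_t^{(N)}$ are independent.

Choose a reference law for each $x_t^{(n)}$. If its component is $\mu_{u,b}^{\otimes h}$, use $\mu_{u,0}$. If its component is $A$, use the conditional law under $U_\beta$ given the earlier entries of its group. Let $\kappa_{t,n}$ be the KL divergence of the true conditional law from the reference law.

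Every reference law is symmetric under $x\mapsto-x$. So under the reference laws the reports are independent of $Y_t$, and
$$\mathbb E_{\rm ref}\,e^{a_tY_t-a_t^2/2}=\mathbb E_{\rm ref}\big[\cosh(a_t)e^{-a_t^2/2}\big]\le1.$$
Apply the inequality $\mathbb E\psi\le\mathrm{KL}+\ln\mathbb E_{\rm ref}e^\psi$ to the joint law of $Y_t$ and the consulted entries. By the chain rule for KL divergence,
$$\mathbb E[2a_tY_t-a_t^2\mid\mathcal F_t]\le2\,\mathbb E\Big[\sum_{n\text{ consulted at }t}\kappa_{t,n}\ \Big|\ \mathcal F_t\Big].\tag{4}$$

We have $\mathrm{KL}(\mu_{u,\pm v}\|\mu_{u,0})\le\chi^2(\mu_{u,\pm v}\|\mu_{u,0})=v^2/u$. Summed over $t$ and in expectation, the divergences in (4) have three sources.

- Biased groups of the planted forecaster have $u\ge v$. By (3), they contribute at most $4\varepsilon vT_0$.
- Decoys contribute only in Instance I, and then at most $kT_0D^2v^2=\varepsilon vT_0$.
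- Groups drawn from $A$ occur only in Instance II. By the chain rule, each contributes at most $\mathrm{KL}(A\|U_\beta)\le\ln2$, even if it is always consulted. Their total is at most $M\le\varepsilon vT_0$, because $hv=\sqrt h/D^2\ge1/\varepsilon$.

In every instance the total is at most $5\varepsilon vT_0$. Hence
$$4\,\mathbb E\sum_{t\le T_0}\ell(p_t,y_t)\ge T_0-10\varepsilon vT_0=T_0-vT_0/20.$$

**The benchmark gains more.** Each group of the planted forecaster is drawn from $B_v$ with probability at least $1/10$. Relabel the nonblank values of these groups by the outcomes they determine. Relabel the other values of the first $T_0$ rounds by $1/2$. In expectation, at least $vT_0/10$ of these rounds are predicted perfectly, so
$$4\,\mathbb ER_T^{(n^\circ)}\le T_0-vT_0/10.$$

The instance is drawn independently of the learner's random bits, so $V\ge vT_0/80$. Now $M=\Theta(m)$, $h=\Theta(N/k)$, and $D=O(\log m)$. Instances I, II, and III give, respectively,
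$$V=\Omega\Big(\frac{Nm}{k^2D^2}\Big),\qquad V=\Omega\Big(\frac{m\sqrt{N/k}}{D^2}\Big),\qquad V=\Omega\Big(\frac{Nm^{3/4}}{kD^2}\Big).$$
If $\sqrt h<D^2/\varepsilon$, the second bound follows from (1) instead. The largest of the three bounds proves the theorem. ∎

## 5 Multi-Calibeating by Auditing

We now show that the three instances capture all the difficulty of the problem.

**Theorem 5.1.** *For $3\le k\le N$ and all $m,T$, we have $V=O(\rho(k)\log^{25}(NT))$.*

We have not optimized the logarithmic factor.

**Corollary 5.2.** *For $m\ge4$, $3\le k\le N$, and $T\ge Nm/k$, we have $V=\tilde\Theta(\rho(k))$.*

Let $\Lambda=\lceil C\ln(2NT)\rceil$, where $C$ is a sufficiently large absolute constant. If $m>T$, Theorem 5.1 is trivial because $\rho(k)\ge m$. If $k<8\Lambda^{12}$, it follows from Theorem 3.1 because $\rho(k)\ge Nm/k^2$. In the remaining case, set
$$k_0=\Big\lfloor\frac{k}{4\Lambda^6}\Big\rfloor\ge2\Lambda^6,\qquad\pi=\frac{k_0}N,\qquad\theta_0=2\Lambda^8\rho(k_0).$$

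### 5.1 Algorithm

**Correcting a baseline.** Fix a forecaster $n$, a window $W$ of consecutive rounds, and baseline predictions $g_t\in[0,1]$.

For each depth $0\le d\le\bar d:=\lceil\log_2(4T)\rceil$, partition $[0,1]$ into $2^d$ dyadic intervals. A *cell* of depth $d$ is a nonempty set
$$c=\{t\in W:q_t^{(n)}=q,\ g_t\in I\},$$
where $q$ is a forecast value and $I$ is one of these intervals. Put $X_c=\sum_{t\in c}(y_t-g_t)$. The best constant shift of $g$ on $c$ reduces the loss by $X_c^2/|c|$. Define
$$\Gamma(n,g,W):=\max_d\sum_{c\text{ of depth }d}\Big(\frac{X_c^2}{|c|}-\Lambda\Big)_+.$$
A learner that consults $n$ throughout $W$ can collect this gain at almost no risk.

**Lemma 5.3.** *There is a deterministic online algorithm, the corrector, that receives $g_t$ and $q_t^{(n)}$ for $t\in W$ and outputs $g'_t\in[0,1]$ such that*
$$\sum_{t\in W}\big[\ell(g_t,y_t)-\ell(g'_t,y_t)\big]+\frac1{NT}\ge\Gamma(n,g,W).$$

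We call the left side the *credit* of the run. Credits are nonnegative.

**Auditing a forecaster.** A *$\pi$-subsample* of $W$ contains each round independently with probability $\pi$. An audit with parameter $\theta$ sees $g$ and $y$ on $W$, but sees forecaster $n$ only on $3\Lambda$ independent $\pi$-subsamples. It then decides whether to *flag* $n$.

**Lemma 5.4.** *There is an audit with the following properties for every $\theta\ge\theta_0$ and all fixed $n,g,W$.*

1. *If $n=n^*$ and $\mathrm{Ex}_W(g)\ge\theta$, it flags $n$ with probability at least $1-1/(4T)$.*
2. *If $\Gamma(n,g,W)<\theta/k_0$, it flags $n$ with probability at most $1/(4T)$.*

Lemmas 5.3 and 5.4 are proved in Appendix B.

**Combining flagged forecasters.** A flag certifies only a $1/k_0$ fraction of the desired gain, so we chain $k_0$ correctors. Their gains could overlap. To account for this, we audit against a random point of the chain, which measures what a forecaster adds to those before it.

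> **Algorithm 1: One stage**
>
> **Input:** baseline predictions $g^0_t$, received online.
>
> Draw $j$ uniformly from $\{0,\dots,\lceil\log_2T\rceil\}$, and $\theta$ uniformly from the powers of two in $[1,T]$. Split $[T]$ into consecutive windows of length $2^j$, truncating the last. Set $w_n=1$ for all $n$. For each window $W$:
>
> 1. Draw $n_1,\dots,n_{k_0}$ independently, with probabilities proportional to $w$.
> 2. During $W$, let $g^i$ be the output of a fresh corrector for forecaster $n_i$ and baseline $g^{i-1}$. Output $g^{k_0}$.
> 3. In each round of $W$, also consult $3\Lambda$ independent uniform sets of $k_0$ forecasters. This gives every forecaster $3\Lambda$ independent $\pi$-subsamples.
> 4. At the end of $W$, draw $I$ uniformly from $\{0,\dots,k_0-1\}$. Audit every forecaster against $g^I$ with parameter $\theta$, and double the weights of those flagged.

The full algorithm chains $\Lambda^5$ stages with independent randomness. The first has baseline $1/2$, and each later stage takes the preceding stage's output as its baseline. The learner predicts the output of the last stage. It makes at most $\Lambda^5(1+3\Lambda)k_0\le k$ consultations per round.

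### 5.2 Analysis: Proof of Theorem 5.1

Consider one stage and condition on all the randomness of the earlier stages. They do not depend on later stages, so $g^0$ is now a fixed sequence. Let $E=\mathrm{Ex}_{[T]}(g^0)$, and let $G$ be the total credit of the correctors in this stage. We claim that
$$\mathbb EG\ge E/\Lambda^4\qquad\text{whenever }E\ge2\Lambda^2\theta_0.\tag{5}$$

**Finding a time scale.** Let $\theta$ be the power of two with $E/(2\Lambda^2)<\theta\le E/\Lambda^2$. Then $\theta_0\le\theta\le T$. The windows of all lengths form a binary tree. Call a window *heavy* if $\mathrm{Ex}_W(g^0)\ge2\theta$.

The root is heavy, and no single round is. Descend from the root, stopping at each window that is not heavy. The stopping windows partition $[T]$, and each is a child of a heavy window. Thus $E$ is at most $4\theta$ times the number of heavy windows, so there are at least $\Lambda^2/4$ of them.

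There are at most $\Lambda/4$ lengths. Hence some length $2^j$ has at least $\Lambda$ heavy windows. The stage draws this pair $(j,\theta)$ with probability at least $16/\Lambda^2$. Condition on that event for the next two steps.

**Many flags imply a large gain.** Let $\phi_W$ be the fraction of the weight that is flagged in $W$, measured before doubling. Fix the weights at the start of $W$.

Both $n_{i+1}$ and the subsamples are independent of $g^i$. By Lemma 5.4(2), the expected fraction of the weight on forecasters with $\Gamma(n,g^i,W)\ge\theta/k_0$ is at least $\mathbb E[\phi_W\mid I=i]-1/(4T)$. By Lemma 5.3, corrector $i+1$ therefore has expected credit at least
$$\frac{\theta}{k_0}\Big(\mathbb E[\phi_W\mid I=i]-\frac1{4T}\Big).$$
Summing over $i$ and $W$ gives
$$\mathbb E\sum_W\phi_W\le\frac{\mathbb EG}\theta+\frac14.\tag{6}$$

**A small gain implies many flags.** By Lemma 5.4(1) and a union bound, with probability at least $3/4$, forecaster $n^*$ is flagged in every window with $\mathrm{Ex}_W(g^I)\ge\theta$.

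Suppose this happens and $G<\theta$. Since credits are nonnegative, every heavy window has $\mathrm{Ex}_W(g^I)\ge2\theta-G>\theta$. The weight of $n^*$ is then doubled at least $\Lambda$ times. Comparing it with the total weight,
$$2^\Lambda\le N\prod_W(1+\phi_W)\le N\exp\Big(\sum_W\phi_W\Big).$$
Hence $\sum_W\phi_W\ge1$. By Markov's inequality and (6),
$$\Pr(G<\theta)\le\frac14+\mathbb E\sum_W\phi_W\le\frac12+\frac{\mathbb EG}\theta.$$
Also $\Pr(G\ge\theta)\le\mathbb EG/\theta$. Adding the two bounds gives $\mathbb EG\ge\theta/4$. Removing the conditioning on $(j,\theta)$ gives $\mathbb EG\ge4\theta/\Lambda^2\ge E/\Lambda^4$, which proves (5).

**Boosting.** Let $E_s$ be the excess after $s$ stages, and put $E^*=2\Lambda^2\theta_0$. Since $G\ge0$, (5) implies that $\mathbb EG\ge(E-E^*)/\Lambda^4$ for every value of $E$. A stage has at most $k_0T$ corrector runs, so it reduces the loss by at least $G-k_0/N$. Therefore
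$$\mathbb EE_s-E^*\le(1-\Lambda^{-4})(\mathbb EE_{s-1}-E^*)+k_0/N.$$
Since $E_0\le T$, the expected excess after $\Lambda^5$ stages is at most
$$E^*+Te^{-\Lambda}+\Lambda^5k_0/N\le E^*+2.$$
Finally, $\rho(k_0)\le(k/k_0)^2\rho(k)$ and $k/k_0\le8\Lambda^6$, so $E^*=O(\Lambda^{22}\rho(k))$. ∎

## 6 Conclusion

The additive decomposition of multi-calibeating depends on seeing nearly all the forecasts. With a consultation budget, the learner must also find out which forecasters are worth calibeating. This task determines the rate.

Several questions remain. Our bounds leave a polylogarithmic gap, and they do not determine the rate for $T<Nm/k$ or for $k\le2$. It would also be useful to know what replaces the full-information rate of [CHJL26] for general bounded proper losses, since our corrector relies on the curvature of the Brier loss.

## Appendix A Omitted Proofs in Section 4

### A.1 Proof of Lemma 4.3

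Let $\mathcal T$ be the degree-$D$ Chebyshev polynomial, rescaled to the interval $[D^{-2},1]$. It alternates between $1$ and $-1$ at points $u_0<\dots<u_D$ of this interval. Lagrange interpolation gives coefficients $\lambda_i$ such that
$$p(v)=\sum_i\lambda_ip(u_i)$$
for every polynomial $p$ of degree at most $D$. In particular, $\sum_i\lambda_i=1$.

Since $v$ lies to the left of all the nodes, the $\lambda_i$ alternate in sign. The unscaled Chebyshev polynomial is at most $(z+\sqrt{z^2-1})^D$ at $z\ge1$. Taking $z=(1+D^{-2})/(1-D^{-2})$ gives
$$\sum_i|\lambda_i|=|\mathcal T(v)|\le|\mathcal T(0)|\le\Big(\frac{D+1}{D-1}\Big)^D\le9.$$
Hence $s:=\sum_i(\lambda_i)_+=1+\sum_i(-\lambda_i)_+\le5$. The required distributions are
$$\alpha=\frac1s\Big(\delta_v+\sum_i(-\lambda_i)_+\delta_{u_i}\Big),\qquad\beta=\frac1s\sum_i(\lambda_i)_+\delta_{u_i}.\qquad∎$$

### A.2 Proof of Lemma 4.4

The labels have the same law for both forecasters. Let $s_j$ be the number of occurrences of label $j$ in the first $M$ rounds. Then
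$$\Pr(s_j>D)\le\binom h{D+1}\Big(\frac M{T_0}\Big)^{D+1}\le\frac1{(D+1)!}\le2^{-D}.$$
So all $s_j\le D$, except with probability at most $M2^{-D}\le\varepsilon/3$. Condition on such labels. The groups are independent, and by (2) we may replace $B_\alpha$ with $B_\beta$. It suffices to bound the remaining distance by $\varepsilon$.

**Instance I.** The two laws are now identical.

**Instance II.** We have $\|A-(2U_\beta-B_\beta)\|_1\le2\zeta$. Thus $(B_\beta+A)/2$ is within total variation distance $\zeta/2$ of $U_\beta$.

To bound $\zeta$, fix $u\ge D^{-2}$ and a sign. Let $L=\prod_{i\le h}(1\pm x_iv/u)$ be the likelihood ratio of $\mu_{u,\pm v}^{\otimes h}$ to $U_u$. Since $Dv/u\le D/\sqrt h\le1$,
$$\mathbb E_{U_u}L^D\le\big(1-u+u\cosh(Dv/u)\big)^h\le(1+D^2v^2/u)^h\le e^{hD^4v^2}=e.$$
Hence $\mathbb E_{U_u}(L-2)_+\le2^{1-D}\,\mathbb E_{U_u}L^D\le2e\,2^{-D}$. By convexity of the positive part, the same bound holds for $\zeta$. Over all groups, the distance is at most $M\zeta/2\le eM2^{-D}\le\varepsilon$.

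**Instance III.** Condition also on the parameters $u_j\sim\beta$, which now have the same law on both sides. On $s$ coordinates, the likelihood ratio of $B_u$ to $U_u$ has second moment
$$\tfrac12(1+v^2/u)^s+\tfrac12(1-v^2/u)^s\le\cosh(sv^2/u)\le e^{s^2D^4v^4/2}.$$
Since $\sum_js_j^2\le DM$, the product laws satisfy
$$1+\chi^2\le e^{D^5Mv^4/2}\le e^{\varepsilon^4}.$$
Their total variation distance is at most $\sqrt{\chi^2}/2\le\varepsilon$. ∎

## Appendix B Omitted Proofs in Section 5

### B.1 Proof of Lemma 5.3

Index the forecast values by order of first appearance. Each depth then has at most $J=m2^{\bar d}$ potential cells.

An *expert* consists of a depth and a shift $a_c\in\{-1,-1+1/T,\dots,1\}$ for each potential cell of that depth. On cell $c$, it predicts $g_t+a_c$, clipped to $[0,1]$. Under the prior, the depth is uniform and the shifts are independent. Each shift is zero with probability $1-\delta$ and is otherwise uniform on the grid, where $\delta=1/(4NTJ)$.

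The corrector predicts the exponentially weighted average of the experts, with learning rate $1/2$. Since $\ell$ is $1/2$-exp-concave on $[0,1]$, its loss is at most
$$-2\ln\mathbb E_{\text{expert}\sim\text{prior}}\,e^{-\text{loss(expert)}/2}$$
[CL06, Section 3.3].

The experts with all shifts zero have prior mass at least $1-1/(4NT)$. So the corrector loses at most $1/(NT)$ more than $g$. This proves the lemma when $\Gamma=0$.

Otherwise, take a depth attaining $\Gamma$, and let $r\ge1$ be the number of its cells with $X_c^2/|c|>\Lambda$. Shift each of these cells by the grid point nearest to $X_c/|c|$, and leave the others unchanged. Each shifted cell gains at least $X_c^2/|c|-1$, since clipping only helps. This expert has prior mass at least
$$\frac1{2(\bar d+1)}\Big(\frac\delta{2T+1}\Big)^r\ge e^{-r(\Lambda-1)/2},$$
where we used $m\le T$ and the choice of $\Lambda$. The corrector loses at most $r(\Lambda-1)$ more than this expert, so it gains at least $\Gamma$ over $g$. ∎

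### B.2 Proof of Lemma 5.4

A *view* consists of a depth and one of the two directions in which $[0,1]$ can be ordered. There are at most $\Lambda$ views. For a cell $c$ in a view, let $c^+$ be the union of $c$ and the preceding cells with the same forecast value. Define
$$\omega_c=\frac1{\Lambda+\pi|c^+|},\qquad\Phi=\sum_c\omega_c(\pi X_c)^2,\qquad Z=\frac{(\pi\theta)^2}{\Lambda^4(m+\pi\theta)}.$$
Here and below, sums over $c$ range over the cells of all views unless stated otherwise. The audit estimates $\Phi$ and compares it with $Z$.

For one view and one forecast value, the sum of $\omega_c\pi|c|$ is at most $\int_0^{\pi T}dx/(\Lambda+x)\le\Lambda$. Hence
$$\omega_c\pi|c|\le1,\qquad\sum_c\omega_c\pi|c|\le m\Lambda^2.\tag{7}$$

Next, $Z\ge\min\{\pi\theta,(\pi\theta)^2/m\}/(2\Lambda^4)$. The assumption on $\theta$ reads
$$\theta\ge2\Lambda^8\Big(\frac m{\pi k_0}+\frac m{\sqrt\pi}+\frac{m^{3/4}}\pi\Big).$$
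Together with $k_0\ge2\Lambda^6$, its three terms give, in order,
$$Z\ge\frac{\Lambda^2\pi\theta}{k_0},\qquad Z\ge\Lambda^4\pi m,\qquad Z\ge\Lambda^4\sqrt m.\tag{8}$$

**Step 1: If $n=n^*$ and $\mathrm{Ex}_W(g)\ge\theta$, then $\Phi\ge Z$.** We use a variant of the standard decomposition of a proper loss into threshold losses [Sch89].

Let $r_t=y_t-g_t$. Let $\hat g_t$ be the left endpoint of the depth-$\bar d$ interval containing $g_t$, and put $e_t=f(q_t^{(n^*)})-\hat g_t$. The excess in round $t$ differs by at most $4\cdot2^{-\bar d}\le1/T$ from
$$2r_te_t-e_t^2=2\int_0^1(r_t-x)\mathbf 1\{e_t>x\}\,dx+2\int_0^1(-r_t-x)\mathbf 1\{e_t<-x\}\,dx.$$

Fix a forecast value $q$. Among the rounds with this value, each indicator selects a *tail*, meaning the rounds whose $\hat g_t$ lies below some threshold, or those whose $\hat g_t$ lies above one. For a tail $S$, write $X_S=\sum_{t\in S}r_t$. Let $G_q$ be the maximum of $X_S^2/|S|$ over nonempty tails.

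After summing over these rounds, each integrand is at most $|X_S|-x|S|\le G_q/(4x)$. The range $x<1/(4T)$ contributes at most $1$ over all of $W$. Therefore
$$\theta\le\mathrm{Ex}_W(g)\le2+\ln(4T)\sum_qG_q,$$
and so $\sum_qG_q\ge\theta/\Lambda$.

Let $S$ attain $G_q$. It is a disjoint union of at most $\bar d+1\le\Lambda$ cells of various depths. In the appropriate direction, each of them satisfies $c^+\subseteq S$. By Cauchy–Schwarz, their contribution to $\Phi$ is at least
$$\frac{\pi^2X_S^2}{\Lambda(\Lambda+\pi|S|)}=\frac{\pi G_q}{\Lambda}\cdot\frac{\pi|S|}{\Lambda+\pi|S|}\ge\frac{(\pi G_q)^2}{\Lambda(\Lambda+\pi G_q)}.$$
The last step uses $|S|\ge G_q$, which follows from $|r_t|\le1$. Sum over the at most $m$ values of $q$. Cauchy–Schwarz and the monotonicity of $x\mapsto x^2/(m\Lambda+x)$ give
$$\Phi\ge\frac{(\pi\theta/\Lambda)^2}{\Lambda(m\Lambda+\pi\theta/\Lambda)}\ge Z.$$

**Step 2: If $\Gamma(n,g,W)<\theta/k_0$, then $\Phi\le Z/16$.** Use $X_c^2/|c|\le(X_c^2/|c|-\Lambda)_++\Lambda$. By (7) and the first two bounds in (8),
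$$\Phi=\pi\sum_c(\omega_c\pi|c|)\frac{X_c^2}{|c|}\le\pi\Lambda\Gamma+\pi m\Lambda^3\le\frac{2Z}\Lambda\le\frac Z{16}.$$

**Step 3: The two cases can be distinguished.** One trial uses three subsamples $S_0,S_1,S_2$. It computes
$$\hat\omega_c=\frac1{\Lambda+|S_0\cap c^+|},\qquad\hat\Phi=\sum_c\hat\omega_c\Big(\sum_{t\in S_1\cap c}r_t\Big)\Big(\sum_{t\in S_2\cap c}r_t\Big),$$
and votes to flag if $\hat\Phi\ge Z/4$. This requires forecaster $n$ only on the sampled rounds.

There are at most $\Lambda T$ sets $c^+$. By Chernoff's bound and a union bound, with probability at least $7/8$ we have $\omega_c/2\le\hat\omega_c\le2\omega_c$ for every $c$. Condition on such an $S_0$. Then $\mathbb E\hat\Phi\in[\Phi/2,2\Phi]$.

The two sampled sums for a cell are independent. Each has mean $\pi X_c$ and variance at most $\pi|c|$. By (7), the term of $\hat\Phi$ for cell $c$ has variance at most
$$\hat\omega_c^2\big((\pi|c|)^2+2\pi|c|(\pi X_c)^2\big)\le4\omega_c\pi|c|+8\omega_c(\pi X_c)^2.$$
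The cells of one view are disjoint, so their terms are independent. Cauchy–Schwarz over the views gives
$$\mathrm{Var}(\hat\Phi)\le\Lambda(4m\Lambda^2+8\Phi).$$

If $\Phi\ge Z$, a wrong vote requires a deviation of at least $\Phi/4$ from the mean. If $\Phi\le Z/16$, it requires a deviation of at least $Z/8$. In both cases, Chebyshev's inequality and the last bound in (8) bound its probability by
$$O(m\Lambda^3/Z^2+\Lambda/Z)\le1/8.$$

Thus a trial errs with probability at most $1/4$. The audit takes the majority of $\Lambda$ independent trials. By Hoeffding's inequality, it errs with probability at most $e^{-\Lambda/8}\le1/(4T)$. Steps 1 and 2 now give the two claims. ∎
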